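\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\emph{#1.}\ }

\title{The exact threshold of stable algorithms\\
for locked occupation problems of large arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random locked occupation problems were proposed by Zdeborov\'a and M\'ezard as
benchmarks whose hardness appears to begin at the clustering transition. We
determine where it begins for local and stable algorithms, in the truncated
Poisson ensemble and for every arity $K$ above an absolute constant. The
threshold $l_*$ is the same for all locked constraints that exclude the two
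constant assignments: it is the connectivity at which the variables of degree
two stop percolating. Below $l_*$ a polynomial-time algorithm finds a solution,
and local algorithms violate an arbitrarily small fraction of the constraints.
Above $l_*$ every algorithm that is insensitive to a single rewiring violates a
positive fraction. For $K/2$-in-$K$ SAT the point $l_*$ lies strictly beyond
the clustering threshold.
\end{abstract}

Random constraint satisfaction problems (CSPs) are the usual testing ground for
the question of what makes a typical instance of an NP-complete problem hard.
As constraints are added, solutions tend to survive long after all known
efficient algorithms have stopped finding them. Statistical physics offers
geometric explanations: the solutions split into clusters \cite{MPZ,KMRSZ}, and
variables freeze inside the clusters \cite{ZK}. It is difficult to decide which
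transition, if any, is the real barrier, because the position of the barrier is
almost never known exactly.

Rigorous barriers are mostly proved for stable algorithms, through the overlap
gap property \cite{GS}. For random $K$-SAT, Bresler and Huang matched the best
algorithm up to a constant factor as $K\to\infty$ \cite{BH}. For some
optimization versions of CSPs there are matching bounds in the limit of large
density \cite{JMSS,CHM}. At fixed arity and density the closest results concern
XORSAT, which is solvable in polynomial time. There a linear-time algorithm
works up to the clustering threshold \cite{IKKM}, and certain sequential local
algorithms fail beyond it \cite{Yung}. In the binary perceptron, algorithms
find rare well-connected clusters \cite{ALS}, while stable algorithms cannot
reliably find isolated solutions \cite{GHLS}. Braunstein \emph{et al.}\
\cite{BDSZ} suggested that atypical unfrozen solutions might be accessible in
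sparse problems too. They singled out the challenge of crossing the clustering
threshold in polynomial time at large arity.

The locked occupation problems (LOPs) of Zdeborov\'a and M\'ezard
\cite{ZM,ZM2} pose the question in a particularly clean form. The cavity method
predicts that their clusters are single points above a connectivity
$l_{\rm d}$. The solvers tested in \cite{ZM,ZM2} all stopped near or before
$l_{\rm d}$, which suggested that clustering and hardness coincide. Rigorous
work has since dealt with satisfiability in regular ensembles \cite{Moore,PP}.

Here we locate the barrier for local and stable algorithms exactly, for LOPs of
any sufficiently large fixed arity in the truncated Poisson ensemble. It is a
percolation point, and in general it is not $l_{\rm d}$. The main contribution
is an algorithm that reaches this point. We know of no earlier sparse
NP-complete random CSP in which such a threshold, followed by a nonempty hard
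phase, has been determined exactly at fixed arity.

\paragraph{Definition --}
An occupation problem of arity $K$ is given by a binary word
$A=A_0\cdots A_K$. It has $N$ variables $s_i\in\{0,1\}$ and $M$ constraints,
each with $K$ numbered \emph{slots} filled by variables. The \emph{load} of a
constraint is the sum of the values in its slots, and a constraint of load $r$
is satisfied if $A_r=1$. The problem is \emph{locked} if $A_rA_{r+1}=0$ for all
$r$ and every variable has degree at least two. We always assume $K\ge3$,
$A\ne0$ and $A_0=A_K=0$. If $A_r$ is the only nonzero letter we get $r$-in-$K$
SAT, which is NP-complete \cite{Schaefer}. An \emph{$\eps$-solution} is an
assignment violating at most $\eps M$ constraints.

In the truncated Poisson ensemble with parameter $c>0$, the degrees $l_i$ are
independent with law $Q(l)\propto c^l/l!$, $l\ge2$, conditioned on $K$ dividing
$E=\sum_il_i$. We put $M=E/K$ and match the $E$ half-edges of the variables to
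the $E$ slots uniformly at random. The parameters $K,c$ are fixed, and ``whp''
means with probability tending to one as $N\to\infty$. Such statements persist
if repeated variables within a constraint are forbidden, since that event has
probability bounded below. The limiting fraction of slots filled by variables
of degree $l$ and the average connectivity are
\[
 \lambda_l=\frac{c^{l-1}}{(l-1)!\,(e^c-1)},\qquad
 \overline l=\frac{c}{1-\lambda_2}.
\]
The connectivity increases with $c$, and $\sum_l l\lambda_l<c+2$.

Seen from a constraint, the factor graph converges locally to a random tree
\cite{vdH}. Each slot leads independently to a variable of degree $l$ with
probability $\lambda_l$, and the other half-edges of this variable enter new
constraints through uniform slots. Suppose that a property is almost surely
determined by a finite neighbourhood in this tree, possibly with independent
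labels. Then the fraction of constraints having the property converges in
probability to its probability in the tree. We use this fact freely.

A \emph{local algorithm} sets each variable by a fixed function of its
neighbourhood of fixed radius. It sees the numbering of slots and half-edges,
and independent random labels on the nodes. A fixed number of iterations of
belief propagation, with or without reinforcement, is an example. A
\emph{switching} picks two independent uniform slots and exchanges their
half-edges. An algorithm is \emph{stable} if, with its random seed unchanged,
one switching changes $o(N)$ output bits in expectation. Its running time is
unrestricted. Local algorithms are stable.

\paragraph{Phase diagram --}
View the variables of degree two as edges between constraints. This graph has
branching ratio $\rho=(K-1)\lambda_2$, which decreases with $c$. Define $c_*$
and $l_*$ by
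\begin{equation}\label{star}
 \frac{(K-1)\,c_*}{e^{c_*}-1}=1,\qquad l_*=\frac{K-1}{K-2}\,c_* .
\end{equation}
For large $K$, both are $\log K+\log\log K+o(1)$.

\begin{theorem}\label{main}
There is an absolute constant $K_0$ such that every LOP with $A\ne0$ and
$A_0=A_K=0$ has the following properties in the truncated Poisson ensemble.
\begin{itemize}
\item[(a)] If $K\ge K_0$ and $\overline l<l_*$, a randomized polynomial-time
algorithm finds a solution whp.
\item[(b)] If $K\ge K_0$ and $\overline l\le l_*$, then for every $\eps>0$ some
local algorithm finds an $\eps$-solution whp.
\item[(c)] If $K\ge3$ and $\overline l>l_*$, there is $\eps>0$ such that every
stable algorithm finds an $\eps$-solution with probability $o(1)$.
\end{itemize}
\end{theorem}

For $K\ge K_0$, local and stable algorithms therefore reach arbitrarily small
energy density if and only if $\overline l\le l_*$. We do not claim that the
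exact algorithm in (a) is stable.

To compare with clustering, take $K/2$-in-$K$ SAT. In \cite{ZM,ZM2},
$l_{\rm d}$ is defined by the stability of the fully determined fixed point on
the tree against a small density $x$ of undetermined messages. A constraint
determines a variable exactly when its $K/2$ variables of the opposite value
are determined. Thus $x\mapsto1-(1-\sum_l\lambda_lx^{l-1})^{K/2}$, and
$l_{\rm d}$ is given by $K\lambda_2/2=1$. For $K=4$ this is the value $2.513$
of \cite{ZM}. By \eqref{star}, $l_{\rm d}<l_*$, and $l_*-l_{\rm d}\to\log2$ as
$K\to\infty$. So for even $K\ge K_0$, part (a) solves an NP-complete LOP in an
interval of its clustered phase.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l||c|c|c|}\hline
$A$ & name & $l_{\rm d}$ & $l_*$ & $l_{\rm s}$\\ \hline\hline
0100 & 1-in-3 & 2.256 & 2.513 & 2.368\\ \hline
00100 & 2-in-4 & 2.513 & 2.856 & 2.827\\ \hline
01010 & odd parity check & 2.856 & 2.856 & 4\\ \hline
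010100 & 1-or-3-in-5 & 3.068 & 3.116 & 4.724\\ \hline
\end{tabular}
\caption{The point $l_*$, with the clustering and satisfiability thresholds
predicted in \cite{ZM}. Only part (c) is asserted at these arities. In the
first two rows $l_{\rm s}<l_*$, so (a) should not hold for all $K$.}
\end{table}

We first prove (c). The condition $\rho<1$ is familiar from the weight and
stopping set enumerators of parity check codes \cite{OVZ,DRU}, and the next
lemma is a weighted version of those computations. For a set $I$ of variables,
let $l(I)$ be its total degree and $I_3$ its subset of variables of degree at
least three. Let $\partial I$ be the number of constraints with exactly one
slot filled from $I$.

\begin{lemma}\label{gap}
If $\rho<1$, there are $\delta,\zeta>0$ such that for every $\tau>0$, whp,
\[
 \partial I\ \ge\ \frac{|I_3|}4+\frac{\zeta\,l(I)}{\log(E/l(I))}
 \qquad\text{whenever }\tau N\le l(I)\le\delta E .
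\]
\end{lemma}

\begin{proof}
Condition on the degrees, of which $N_2=(\lambda_2+o(1))E/2$ equal two. For
$m=\alpha E$ in the stated range put
$Z_m=\sum_{l(I)=m}\alpha^{\partial I-|I_3|/4}$. The slots of $I$ form a uniform
$m$-subset of all slots. Hence, for $x>0$ and $0<y\le1$,
\[
 \Ex Z_m\le
 \frac{\exp(N_2y^2+Ny^3\alpha^{-1/4})}{y^m}\cdot
 \frac{[(1+x)^K-Kx+K\alpha x]^M}{x^m\binom Em}.
\]
Take $x^2=\alpha/(K-1)$ and $y^2=\alpha/\lambda_2$. Each numerator is at most
$\exp[m/2+O(\alpha^{1/4}m)+o(m)]$. Also $(xy)^{-m}=\alpha^{-m}\rho^{m/2}$ and
$\binom Em\ge\alpha^{-m}e^{(1-\alpha)m}/(E+1)$. For small $\delta$ we get
$\Ex Z_m\le(E+1)\rho^{m/3}$. By Markov's inequality, whp $Z_m\le\rho^{m/6}$ for
all $m$ in the range. Bounding each term of $Z_m$ by the sum gives the claim
with $\zeta=\frac16\log(1/\rho)$.
\end{proof}

The following argument takes two ideas from Huang and Sellke \cite{HS}. One is
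to condition on the first output. The other is to use reversibility to bound
from below the probability of a long run of successes.

\begin{proof}[Proof of Theorem \ref{main}(c)]
Since $\rho<1$, almost surely every infinite path in the limiting tree contains
infinitely many variables of degree at least three. By K\"onig's lemma there
are $R,L$ such that whp all but $M/(20K)$ constraints are \emph{regular} in the
following sense. The ball of radius $4R$ around the constraint is a tree with
at most $L$ nodes, and every path of length $R$ from its centre contains at
least $100K$ variables of degree at least three.

Choose $\tau$ small in terms of $K,c,L,\delta,\zeta$. Then choose
$\eps\le1/2$ so that $2\eps M\le\tau N/(20K)$. Call an instance \emph{typical}
if it has this many regular constraints, satisfies Lemma \ref{gap}, and has its
first two degree moments close to their limits.

Fix a typical instance $G_0$ with an $\eps$-solution $s^0$, and apply $n$
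switchings, where $\tau N\le n\le2\tau N$. Distances and $\partial$ will refer
to $G_0$. Call a switching \emph{effective} if its two slots carry different
values of $s^0$, its two constraints are regular, and each of them is at
distance more than $2R$ from the other $2n-1$ chosen constraints. Every
satisfied constraint contains both values. So a switching is effective with
probability at least $1/(2K)-1/(10K)-4nL/M\ge1/(3K)$. Changing one switching
changes the number of effective ones by at most $2L+1$. By the bounded
differences inequality, at least $n/(4K)$ switchings are effective, except with
probability $e^{-\beta N}$ for some $\beta=\beta(K,L,\tau)>0$.

We claim that on this event there is no sequence $s^0,s^1,\dots,s^m$ of
$\eps$-solutions of instances along the path, ending with the last instance, in
which consecutive terms differ on sets of total degree below $\delta E/2$.
Suppose there is, and let $I^j=\{i:s^j_i\ne s^0_i\}$. By locking, a constraint
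counted in $\partial I^j$ was touched by a switching, or is violated by $s^0$
or $s^j$ in the corresponding instance. So $\partial I^j\le2n+2\eps M\le3n$.
For small $\tau$, Lemma \ref{gap} excludes $l(I^j)\in[\delta E/2,\delta E]$.
Therefore $I=I^m$ has $l(I)<\delta E/2$.

The $R$-balls around the constraints of effective switchings are disjoint. So
at least $n/(4K)-2\eps M\ge n/(5K)$ effective switchings have no constraint
violated by $s^0$ or $s^m$ in either ball. Let $a,a'$ be the constraints of
such a switching. In the last instance $s^0$ violates $a$, because the load has
changed by one. Hence $I$ contains a variable adjacent in $G_0$ to $a$ or $a'$.
Every variable has degree at least two, and no constraint in the ball other
than its centre is counted in $\partial I$. We can therefore follow variables
of $I$ outwards along a path of length $R$. This gives $|I_3|\ge20n$, and Lemma
\ref{gap} gives $\partial I\ge5n$. This contradiction proves the claim.

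Now suppose that a stable algorithm succeeds with probability at least $2p>0$
for infinitely many $N$. Fix an integer $q$, and condition on the degrees and
the seed. The transition matrix $P$ of $2q$ switchings is symmetric and
positive semidefinite. Let $\mathcal S$ be the set of typical instances on
which the algorithm succeeds. Put $W(G,G')=P(G,G')$ if $G,G'\in\mathcal S$ and
the two outputs differ on a set of total degree below $\delta E/2$, and
$W(G,G')=0$ otherwise.

In the inner product of the uniform measure,
$\langle1_{\mathcal S},P1_{\mathcal S}\rangle\ge\langle1,1_{\mathcal S}\rangle^2$.
Stability and the inequality $l(I)^2\le|I|\sum_il_i^2$ then give
$\Ex\langle1,W1\rangle\ge p^2/2$ for large $N$. Take $m$ even with
$\tau N\le2qm\le2\tau N$. Apply Jensen's inequality to the spectral measure of
$W$, and then to the degrees and the seed. Together with the claim this gives
\[
 e^{-\beta N}\ge\Ex\langle1,W^m1\rangle\ge(p^2/2)^m\ge(p^2/2)^{\tau N/q},
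\]
which is false for large $q$.
\end{proof}

The failure in (c) need not be caused by a lack of near-solutions. The next
second moment computation follows the approach to symmetric LOPs in
\cite{ZM,ZM2}. For $K/2$-in-$K$ SAT it shows that the hard phase for
$\eps$-solutions extends from $l_*\sim\log K$ up to order $K/\log K$.

\begin{proposition}\label{exist}
If $K$ is even, $A_{K/2}=1$ and $c+2\le K/(4\log K)$, then whp some assignment
violates only $o(M)$ constraints.
\end{proposition}

\begin{proof}
Condition on typical degrees. Let $Z$ count the assignments with all loads
equal to $K/2$, and put $\phi_0=2^{-K}\binom K{K/2}$. There are $2^Ne^{-o(N)}$
assignments occupying exactly $E/2$ slots, as one sees by adjusting $o(N)$
variables of degrees two and three. Each is counted with probability at least
$\phi_0^M$.

Condition on one of them being counted, and flip a set $I$ with
$l(I)=\alpha E$. The result can be counted only if $I$ fills a fraction
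$\alpha$ of the occupied slots and of the empty slots. These two subsets are
independent and uniform. Comparing with independent sampling, the probability
is at most $(E+1)^2\phi^M$, where $\phi$ is the probability that two
independent ${\rm Bin}(K/2,\alpha)$ variables agree. With $u=(1-2\alpha)^2$,
\[
 \phi=\int_0^\pi(\cos^2\theta+u\sin^2\theta)^{K/2}\frac{d\theta}\pi
 =2^{-K}\sum_{j=0}^{K/2}\binom{2j}j\binom{K-2j}{K/2-j}u^j
 \le\phi_0\min\Big\{K,\frac1{1-u}\Big\}\le\phi_0K^{2u}.
\]
By Hoeffding's inequality the number of sets $I$ with $l(I)=\alpha E$ is at
most $2^N\exp[-uE/(2c+4)]\le2^NK^{-2uM}$. Thus $\Ex Z^2\le e^{o(N)}(\Ex Z)^2$,
and $\Pb(Z>0)\ge e^{-o(N)}$. A switching changes the minimum number of violated
constraints by at most two. By Azuma's inequality for random permutations,
linear deviations of this minimum from its mean are exponentially unlikely. It
is therefore $o(M)$ whp.
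\end{proof}

\paragraph{Algorithms --}
To prove (a) and (b) it suffices to solve $r$-in-$K$ SAT for one $r$ with
$A_r=1$. By complementation we may assume $1\le r\le K/2$. A variable of value
one is said to be \emph{on}.

We first bring nearly all loads close to $r$. The missing units are then
supplied by a structure prepared in advance, which we call the \emph{funnel}.
It consists of levels of geometrically decreasing size. Each level satisfies
most of its own demand and passes the remainder to the next. This architecture
comes from the absorbing method \cite{RRS}, its iterative form \cite{KKO}, and
cascaded expander codes \cite{Spielman}.

The difficulty is that a small set of constraints in a sparse instance spans
almost no variables. We overcome it by building the levels from components of
the critical graph of degree-two variables. There are about $Mt^{-3/2}$
components of size about $t$, and they contain a fraction $t^{-1/2}$ of the
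constraints. Suppose that a constraint lies in $\kappa$ variables of degree
three. Such a component is then joined to pairs of similar components by about
\begin{equation}\label{marginal}
 \kappa t\cdot(t^{-1/2})^2=\kappa
\end{equation}
of these variables. This number does not depend on $t$, and at $l_*$ it is of
order $\log K$. If a component can be made to act as a single constraint, the
same construction therefore works at every scale.

Put $\Lambda=\log K$ and $b=\min\{r,\lceil\Lambda^6\rceil\}$. From now on $K$
is large, so $c\le c_*\le1.1\Lambda$. Constants do not depend on $K,c,r$ unless
we say so.

\step{Colours}
Let $(w,z)=(12,3)$ if $c>1$, and $(w,z)=(2,2)$ if $c\le1$. Each variable
independently receives at most one colour, with probabilities depending on its
degree. Uncoloured variables are \emph{white}. Some variables of degree two are
\emph{red}, so that a slot is red with probability exactly $1/(K-1)$ in the
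limiting tree. The red graph is then critical. There are also six \emph{link
colours}:
\begin{center}
\begin{tabular}{l|cccccc}
colour $\chi$&$\sf B$&$\sf C$&$\sf T$&$\sf P$&$\sf F_2$&$\sf F_3$\\ \hline
degree&$w$&$w$&$z$&2&2&3\\
$\kappa_\chi$&$\Lambda^9$&$\Lambda^9$&$\Lambda^{1/2}$&$\kappa'$&$\kappa'$&$\kappa'$
\end{tabular}
\end{center}
A variable keeps a link colour only if all its slots have numbers at most
$K/2$. Otherwise it becomes \emph{grey}. The number $\kappa_\chi$ is the mean
number of slots of colour $\chi$ per constraint after this rule. The last three
colours are used only when $c<c_*$, with a small $\kappa'=\kappa'(K,c)\in(0,1]$.

These values are attainable. If $c\le1$, then $K\lambda_2\ge K/2$. If $c>1$,
then $K\lambda_l=K\lambda_2c^{l-2}/(l-1)!=\Omega(\Lambda^{l-2})$ for $l=3,12$,
because $K\lambda_2\ge1$ always and $K\lambda_2\ge\sqrt K$ for $c\le\Lambda/2$.
The fraction of slots that are not white is $O(\Lambda^9/K)$.

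Condition on the colours of all slots and on the wiring of the red, white and
grey variables. The slots of each link colour are then partitioned into
variables uniformly at random, independently for different colours. We reveal
these partitions only when we need them.

\step{A rough assignment}
If $b=r$, all variables start off. Otherwise we use the following rule.

\begin{lemma}\label{rough}
If $b<r$, a local rule switches on white variables so that whp all but
$K^{-50}M$ constraints have load in $[r-5b/6,\,r-b/3]$.
\end{lemma}

\begin{proof}
Let $\ell\in[2,2\Lambda]$ be the mean degree of a white variable. Such a
variable is \emph{owned} by the constraint holding its first half-edge. It is
put in batch $t\ge1$ with probability $2^{-t}$. Set $g_0=r$ and
\[
 a_t=\lfloor r-g_{t-1}+g_{t-1}/(2\ell)\rfloor,\qquad
 m_t=a_t-(r-g_{t-1}),\qquad g_t=g_{t-1}-\ell m_t .
\]
Then $g_{t-1}/2\le g_t\le g_{t-1}/2+\ell$. Stop at the first $T$ with
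$g_T\le3b/4$. We have $T\le2\Lambda$, $g_T\ge3b/8$, and $g_t\le1.01\,r2^{-t}$
for $t\le T$. In round $t$, a constraint of load $d_{t-1}$ switches on the
first $a_t-d_{t-1}$ variables of batch $t$ that it owns. If this is impossible,
it \emph{fails} and does nothing.

Work at the root of the limiting tree. Let $\eta_t$ be the larger of
$|\Ex d_t-(r-g_t)|$ and $\Pb(|d_t-(r-g_t)|>g_t/(50\ell))$, so that $\eta_0=0$.
Outside the latter event at time $t-1$, we have
$0\le a_t-d_{t-1}\le0.53K2^{-t}/\ell$. The number of owned variables in batch
$t$ is binomial, with mean at least $0.99K2^{-t}/\ell=\Omega(\Lambda^5)$. So
the root fails with probability at most $\eta'=\eta_{t-1}+e^{-\Lambda^3}$. The
number $\nu_t$ of variables it switches on thus satisfies
$|\Ex\nu_t-m_t|\le2K\eta'$.

The decision about a variable of batch $t$ depends only on its owner's side of
the tree, since no earlier round acts across that variable. This has two
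consequences. First, the decision is independent of the degree of the variable.
Counting slots gives $\Ex d_t=\Ex d_{t-1}+\ell\,\Ex\nu_t$. Second, the load
$Y_t$ that the root receives from other owners in round $t$ is a sum of $K$
independent indicators, with mean $(\ell-1)\Ex\nu_t$.

Unless the root fails, $d_t=a_t+Y_t$, and we have $a_t+(\ell-1)m_t=r-g_t$. As
long as $K^2\eta'\le1$, Chernoff's bound shows that $Y_t$ deviates from its
mean by $g_t/(100\ell)$ with probability
$\exp[-\Omega(g_t/\ell^2)]=\exp[-\Omega(\Lambda^4)]$. Hence
$\eta_t\le K^2(\eta_{t-1}+e^{-\Lambda^3})$. By induction
$\eta_T\le TK^{2T}e^{-\Lambda^3}<K^{-51}$, which proves the lemma.
\end{proof}

\step{Protected components}
The funnel must leave every constraint some variables that do not interfere
with it. This matters when $r=1$. Mark each red component independently with
probability $1/10$, counting isolated constraints as components. A slot with
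number above $K/2$ is red, white or grey. Its \emph{height} is zero if it is
red. Otherwise its height is the largest size of a marked component containing
another slot of its variable, or zero if there is none. Each constraint
declares \emph{safe} its $20$ such slots of smallest height. A marked component
is \emph{protected} unless it contains another slot of the variable in some
white or grey safe slot.

Let $\mathcal T$ be the Galton--Watson tree with offspring law
${\rm Bin}(K-1,1/(K-1))$. By the total progeny formula,
$\Pb(|\mathcal T|=m)=m^{-1}\Pb[{\rm Bin}(m(K-1),1/(K-1))=m-1]$. Stirling's
formula then gives
\begin{equation}\label{tail}
 \Pb(|\mathcal T|\ge t)\asymp t^{-1/2}\qquad\text{uniformly in $K$ and $t\ge1$.}
\end{equation}
The red component of the root contains one copy of $\mathcal T$ and is
dominated in size by two copies.

\begin{lemma}\label{protect}
In the limiting tree, given the red component of the root and the colours of
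its slots, this component is protected with probability at least $1/20$.
\end{lemma}

\begin{proof}
Suppose that it is marked and has size $n$. The expected number of outside
slots sharing a white or grey variable with it is at most $nK^2$. Such a slot
can be safe only if all but at most $19$ of the other slots numbered above
$K/2$ at its constraint have height at least $n$. These events are independent.
By Jensen's inequality and \eqref{tail}, each has probability at most
$p=1-(1-\xi)^{c+1}$, where $\xi\le1/10$ and $\xi=O(n^{-1/2})$. So protection
fails with probability at most $nK^{21}p^{K/3}$. We have $p\le1-K^{-1/5}$
always, and $p\le n^{-1/4}$ for $n\ge K$. The bound is therefore below $1/2$
for every $n$.
\end{proof}

\step{Cells}
A \emph{cell} consists of a set of constraints, a graph of degree-two variables
on this set called its \emph{skeleton}, and some further slots called
\emph{ports}. We require that deleting the constraint of any one port leaves a
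skeleton with a perfect matching. If exactly one port is on, switching on this
matching gives one unit of load to every constraint of the cell. A cell thus
acts as a single constraint demanding one unit. One constraint with any set of
ports is a cell.

Larger cells come from rooted red trees. Call a vertex even or odd according to
its depth. A \emph{$(k,t)$-broom} is a choice of $k$ even vertices such that
none is an ancestor of another, any two have an even last common ancestor, and
the subtree rooted at each contains at least $t$ even vertices. These subtrees
are the \emph{bristles}. Choose at most one port in each bristle, at an even
vertex, and let the skeleton be the root together with the paths to the ports.
Every odd vertex of the skeleton has degree exactly two. Reroot the skeleton at
any even vertex and match each odd vertex to its only child. This covers all
vertices but the new root, so we have a cell.

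\begin{lemma}\label{broom}
For every $k$ there are $C_1,\gamma_1>0$ such that, for all large $K$ and every
fixed $t\ge1$, whp at least $\gamma_1t^{-3/2}M$ red components are
\emph{$t$-good}. This means that they are protected trees with at most $C_1t$
vertices and contain a $(k,t)$-broom with the following property: for each link
colour $\chi$ with $\kappa_\chi t\ge100$, each bristle has at least
$\kappa_\chi t/4$ slots of colour $\chi$ at even vertices.
\end{lemma}

\begin{proof}
Let $p_k$ be the probability that $\mathcal T$, with its own root, has a
$(k,t)$-broom. The root has a child with probability above $1/2$, and depths
measured from that child have the opposite parity. So $\mathcal T$ has at least
$t$ odd vertices with probability at most $2p_1$. This gives
$3p_1\ge\Pb(|\mathcal T|\ge2t)$.

Put $n=K-1$ and $f(x)=1-(1-x/n)^n$. The root has a $(2k,t)$-broom if some
grandchild has one. It also has one if two different children each have a child
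with a $(k,t)$-broom. Counting the second event only when the first fails and
exactly two children qualify, we get
\[
 p_{2k}\ge f(f(p_{2k}))+\binom n2\Big(\frac{f(p_k)-f(p_{2k})}n\Big)^2
 \Big(1-\frac1n\Big)^{n-2}
 \ge p_{2k}-p_{2k}^2+\frac{(p_k-p_{2k})^2}{81}.
\]
Here we used $x-x^2/2\le f(x)\le x$ and $f'\ge1/e$ on $[0,1]$. Hence
$p_{2k}\ge p_k/10$, and $p_k=\Omega_k(t^{-1/2})$. By \eqref{tail}, for large
$C_1$ this order is kept if we also require the component to have at most
$C_1t$ vertices.

In such a component each bristle has, at its even vertices, at least
$t\lfloor K/2\rfloor-2C_1t\ge tK/4$ slots that are not red and have numbers at
most $K/2$. Each has colour $\chi$ independently with probability at least
$2\kappa_\chi/K$. By Chernoff's bound the colour requirements hold with
probability at least $1/2$. Now apply Lemma \ref{protect}, and divide by the
bound $C_1t$ on the number of possible roots in a component.
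\end{proof}

\step{Two sampling estimates}
We connect the cells by means of the next lemma.

\begin{lemma}\label{sample}
(i) For every $\eta>0$ there is $C_0$ with the following property. Partition
$S$ slots uniformly into variables of degree $l\le12$. Fix $n$ disjoint sets of
at least $\sigma$ slots, called \emph{arms}, with
$\sigma(n\sigma/S)^{l-1}\ge C_0$. Then with probability at least $1-2^{-n}$,
for any $l$ disjoint families of at least $\eta n$ arms, some variable has a
slot in each family.

(ii) For every $C$ there is $\delta(C)\in(0,1/2)$ with the following property.
Let at most $Cn$ cells each draw $H$ \emph{heads} from a set of $n$ elements,
where $20\le H\le220$. Suppose each draw gives any prescribed element with
conditional probability at most $2/n$. Then with probability $1-O_C(1/n)$,
every set $Y$ of at most $\delta(C)n$ cells has at least $(H-2)|Y|$ distinct
heads.
\end{lemma}

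\begin{proof}
(i) Given $l$ disjoint sets of at least $m$ slots, reveal successively the
variables of $\lceil m/(2l)\rceil$ unrevealed slots of the first set. Before
each step, fewer than $m/2$ slots have been used. So the probability that no
variable meets all the sets is at most
\begin{equation}\label{miss}
 \exp\Big[-\frac m{2l}\Big(\frac m{2S}\Big)^{l-1}\Big].
\end{equation}
For $m=\eta n\sigma$ and large $C_0$ this is at most $26^{-n}$. There are at
most $13^n$ choices of families.

(ii) A set of $y$ cells violating the claim has $2y$ draws that repeat one of
its earlier heads. The union bound for size $y$ is
$\binom{\lceil Cn\rceil}y\binom{Hy}{2y}(2Hy/n)^{2y}\le(C'y/n)^y$, with $C'$
depending only on $C$. The sum over $1\le y\le n/(4C')$ is $O_C(1/n)$.
\end{proof}

\step{The levels of the funnel}
We now assume $c<c_*$, and return to (b) at the end. Put $\delta_0=\delta(3)$.
Let $k_1$ be a large constant depending only on $\delta_0$, and let
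$k=k_1+1340$. We construct levels $V_j$, $1-h\le j\le J^*$, with
\[
 n_j=|V_j|=(\gamma+o(1))\,2^{-j}M
\]
cells, where $\gamma>0$ depends only on $k$. Here
$J^*=\lceil0.95\log_2M\rceil$, and $h$ is the largest integer with
$2^h-1\le\lceil b/4\rceil$. Thus $2^{h-1}>b/16$ and $h=O(\log\Lambda)$. Each
cell gets $k$ disjoint arms of candidate ports: $k_1$ \emph{lateral} arms, $20$
\emph{up} arms and $1320$ \emph{down} arms. There are three kinds of level.

\emph{Single constraints, $j\le0$.} Consider the protected components of size
one with at least $3\Lambda^9/4$ slots of each of the colours $\sf B,\sf C$. By
Lemma \ref{protect} there are whp at least $M/100$ of them. Thin them
independently to $(\gamma+o(1))M$ \emph{hosts}. Each host carries $2^{-j}$
cells of level $j$. Their arms have $\sigma_j=\lfloor2^j\Lambda^9/(4hk)\rfloor$
slots of colour $\sf C$, and all arms at a host are disjoint.

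\emph{Brooms, $1\le j\le J$.} The constant $J=J(K,c)$ is chosen below. Put
$t_j=\lceil2^{2j/3}\rceil$. A component can be $t_j$-good for at most
$C_2=C_2(k)$ values of $j$, because its size must lie in $[t_j,C_1t_j]$. Each
component with more than one vertex is \emph{reserved} with probability $1/2$.
Otherwise it chooses uniformly one of the levels for which it is good, if any.
By Lemma \ref{broom}, for small $\gamma$ we can thin level $j$ independently to
the required size. In each bristle we take one arm of
$\sigma_j=\lfloor\kappa_{\sf T}t_j/4\rfloor$ slots of colour $\sf T$ at even
vertices. The down arms of level $1$ instead have $\sigma_0$ slots of colour
$\sf C$ at even vertices.

\emph{Chains, $J<j\le J^*$.} Fix a large $t=t(K,c)$. There are whp
$n\ge\gamma_1t^{-3/2}M/3$ reserved $t$-good components. In two bristles of
each, take an entry arm and an exit arm of $\sigma=\lfloor\kappa't/4\rfloor$
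slots of colour $\sf P$. In three other bristles take one slot of colour
$\sf T$, $\sf F_2$ and $\sf F_3$ respectively. All these slots are at even
vertices.

Reveal the $\sf P$ variables. The quantity in Lemma \ref{sample}(i) is
$\Omega(\kappa'\sqrt t)$. So whp, for any two disjoint sets of at least $n/5$
components, a variable leads from an exit arm in the first to an entry arm in
the second. Run depth-first search in this directed graph, as in \cite{BKS}. At
some moment the finished and unvisited sets have equal size. No arc leads from
the first to the second, so the stack is a directed path of at least $3n/5$
components. Fix their skeletons, using as ports the entry and exit slots of the
path and the three chosen slots.

A segment of this path with an odd number of components is a cell, whose ports
are the chosen slots of the components in odd positions. Indeed, after one such
component is covered through its port, the others can be paired consecutively
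by the $\sf P$ variables. For $J<j<J^*$, take $\lceil\gamma2^{-j}M\rceil$
segments of $2k\sigma_j+1$ components, with
$\sigma_j=\lfloor\kappa_{\sf T}t_j/4\rfloor$ as before. For $j=J^*$ use
segments of $2\lceil M^{0.9}\rceil+1$ components, and take two further
\emph{spare} segments of this length. In every segment of $V_j$, form $k$ arms
of $\sigma_j$ ports of colour $\sf T$. The total length needed is
$O(\kappa_{\sf T}2^{-J/3}M)+o(M)$. Since $t$ does not depend on $J$, the
segments fit disjointly in the path if $J$ is large.

By \eqref{miss} with $m=M^{0.9}$, whp every pair of cells among $V_{J^*}$ and
the spares is joined through ports by an $\sf F_2$ variable. Likewise every
triple is joined by an $\sf F_3$ variable.

\step{Linking the levels}
Fix $j<J^*$. Use colour $\sf C$ if $j\le0$ and colour $\sf T$ if $j\ge1$. Let
$l$ be its degree and $S$ its number of slots. Then
\begin{equation}\label{uniform}
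 \sigma_j\Big(\frac{n_j\sigma_j}S\Big)^{l-1}\ \ge\
 \begin{cases}
 \Lambda^2\,(\gamma/(10hk))^{11},&j\le0,\\
 \sigma_j^3n_j^2/S^2\ \ge\ \gamma^2\kappa_{\sf T}/200,&j\ge1.
 \end{cases}
\end{equation}
The second line is the precise form of \eqref{marginal}. Both bounds tend to
infinity with $K$, uniformly in $j$ and $c$. So Lemma \ref{sample}(i) applies
with any fixed $\eta$ once $K$ is large.

A candidate \emph{lateral link} is a variable whose slots lie in $l$ distinct
lateral arms of $V_j$. A candidate \emph{up link} has one slot in an up arm of
$V_j$ and its other slots in distinct down arms of $V_{j+1}$. The cells of
these down arms are its \emph{heads}. Scan the candidates in random order and
keep each one whose arms are all unused. Each arm then contains at most one
slot of a kept link. These slots are the ports of the broom cells, whose
skeletons we now fix. With probability $1-O(1/n_j)$ the following hold.
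\begin{itemize}
\item[(F1)] At most $\delta_0n_j/2$ up arms are unused.
\item[(F2)] Every set $Y\subset V_j$ of at most $\delta_0n_{j+1}$ cells, each
with $20$ up links, has at least $(H-2)|Y|$ distinct heads, where $H=20(l-1)$.
\item[(F3)] Every set of more than $\delta_0n_{j+1}$ cells of $V_j$ contains
$l$ distinct cells joined by a lateral link.
\end{itemize}

To see this, note that $n_{j+1}\le n_j\le3n_{j+1}$. At most
$220n_j\le660n_{j+1}$ down arms are used, which is at most half of them.
Property (F1) follows from maximality and Lemma \ref{sample}(i). The down arms
of $V_{j+1}$ have equal sizes, so the law of the up links is invariant under
permutations of these arms. Given the used up arms, the used down arms are
therefore a uniform sample without replacement. A draw hits a given cell with
conditional probability at most $2/n_{j+1}$, and Lemma \ref{sample}(ii) gives
(F2).

Similarly, at least half of the lateral arms are used. Given their number, the
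lateral links form a uniform sequence of disjoint $l$-sets of arms. Split a set
as in (F3) into $l$ parts of at least $\delta_0n_j/40$ cells. The first
$\lfloor\delta_0k_1n_j/1000\rfloor$ links use at most half of the arms of any
part. Each of them meets all the parts with conditional probability at least
$(\delta_0/80)^{12}$. For large $k_1$, the probability that none does is below
$4^{-n_j}$. A union bound over sets gives (F3).

These estimates use no independence between levels. Since $\sum_j1/n_j=o(1)$,
whp they hold at all levels.

Next we prune from the top. The cells of $V_{J^*}$ and the spares are
\emph{alive}. A cell of $V_j$ is \emph{dead} if it has an unused up arm, or if
at least $12$ of its up links have a dead head. Otherwise it is alive, and it
has at least $9$ up links with only live heads. Let $D_j$ be the set of dead
cells of $V_j$, and suppose $|D_{j+1}|\le\delta_0n_{j+1}$. Consider the dead
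cells of $V_j$ that have all $20$ up links. By (F2), any set $Y$ of at most
$\delta_0n_{j+1}$ of them satisfies $10|Y|\le|D_{j+1}|$. So there are at most
$\delta_0n_{j+1}/10$ such cells. With (F1), induction gives
$|D_j|\le\delta_0n_j$ for all $j$. In particular the lowest level has
$n'\ge\gamma bM/40$ live cells.

\step{The bottom of the funnel}
The $\sf B$ variables are still unrevealed. Give $b$ \emph{bottom cells} to
every constraint with at least $3\Lambda^9/4$ slots of colour $\sf B$. Each
bottom cell consists of this constraint and one lateral arm of
$\lfloor\Lambda^9/(4b)\rfloor$ such slots. Another $\lfloor\Lambda^9/4\rfloor$
of the constraint's $\sf B$ slots are called \emph{tails}. At the hosts, give
each live cell of $V_{1-h}$ a further $\lfloor2^{1-h}\Lambda^9/4\rfloor$ slots
of colour $\sf B$, called \emph{head slots}. The head slots make up at least a
fraction $\gamma/10$ of all $\sf B$ slots.

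A tail is \emph{useful} if all other slots of its variable are head slots. A
constraint is \emph{served} if it has at least $20b$ useful tails. It then
gives $20$ of them to each of its bottom cells as up links. The number of
useful tails at a constraint with bottom cells is asymptotically binomial, with
mean at least $(\gamma/10)^{11}\Lambda^9/5$, which is much larger than $b$.
These numbers are asymptotically independent for two constraints. By the
Chernoff and Chebyshev inequalities, whp all but $K^{-50}M$ constraints are
served.

Given the useful tails, the head slots of the up links are a uniform sample
without replacement. At most $220bM$ are drawn, fewer than half of the total.
Lemma \ref{sample}(ii) gives the analogue of (F2) for sets of at most
$\delta_1n'$ bottom cells, where $\delta_1=\delta(40/\gamma)$. As lateral links
we take all $\sf B$ variables lying in the lateral arms of $w$ distinct bottom
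cells. These arms have at least $\Lambda^2$ slots each and contain at least a
tenth of the $\sf B$ slots. So Lemma \ref{sample}(i) gives the analogue of (F3)
for sets of more than $\delta_1n'$ bottom cells.

The \emph{funnel variables} are the lateral and up links, the $\sf F_2$ and
$\sf F_3$ variables joining top cells, and the skeletons of the live cells.
They fill at most $\Lambda^{10}$ slots of any constraint, and none is white.
Let $u_v$ be the number of live cells containing the constraint $v$, bottom
cells excluded. Then $u_v\le\lceil b/4\rceil$, and $u_v=0$ outside the
protected components.

\begin{lemma}\label{funnel}
Whp the following holds. Let $f_v\in\{0,\dots,b\}$ be arbitrary, with $f_v=0$
whenever $v$ is not served. Then one can find in polynomial time values of the
funnel variables that contribute load exactly $u_v+f_v$ to every constraint
$v$.
\end{lemma}

\begin{proof}
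Activate $f_v$ bottom cells at $v$. By the definition of a cell, it suffices to
choose links that cover every active bottom cell and every live cell exactly
once, and no other cell. We work upwards from the bottom.

At the current level, choose greedily, in random order, a maximal family of
disjoint lateral links among the cells still to be covered. By (F3), the
remaining set $Y$ is small enough for (F2). Hence at most $4|Y|$ occurrences of
heads of $Y$ coincide with another occurrence. So at least half of the cells of
$Y$ have at most $8$ such occurrences. Each of these cells has an up link whose
heads are alive and occur only once. Choose one such link for each, remove
these cells from $Y$, and repeat. The set $Y$ at least halves in each round,
and the chosen links have distinct heads. These heads are now covered, and we
pass to the next level.

At the top at least two cells remain, because of the spares. Split the
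remaining cells into pairs and at most one triple, and cover them by $\sf F_2$
and $\sf F_3$ variables.
\end{proof}

\step{The exceptional constraints}
Let $X$ be the set of constraints that are not served or are exceptional in
Lemma \ref{rough}. Whp $|X|\le2K^{-50}M$. For any set $X'$ of constraints, call
a slot of $X'$ \emph{shared} if it begins a nonbacktracking walk of length $2$
or $4$ in the factor graph that ends in $X'$.

\begin{lemma}\label{sparse}
Whp every nonempty set $X'$ of at most $K^{-41}M$ constraints has fewer than
$8|X'|$ shared slots.
\end{lemma}

\begin{proof}
Since $\sum_lQ(l)2^l\le4e^c$ and $N\le KM/2$, whp $\sum_i2^{l_i}\le K^4M$.
Condition on such degrees. We count sets of $y$ nodes of the factor graph that
span at least $9y/8$ edges, by choosing $p$ constraints, $q$ variables and a
subset of their half-edges. Their expected number is at most
\[
 \sum_{p+q=y}\frac{M^p}{p!}\frac{(K^4M)^q}{q!}\Big(\frac yM\Big)^{9y/8}
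 \le\big[2eK^4(y/M)^{1/8}\big]^y .
\]
The sum over $1\le y\le K^{-40}M$ is $o(1)$, so whp there is no such set.

Suppose that $X'$ has at least $8|X'|$ shared slots. Start from the nodes of
$X'$ with no edges. Take a shared slot not yet included, and add its walk up to
the first node that is already present. This adds $i\le4$ edges and $i-1$
nodes. We can do it $2|X'|$ times. The result has $y\le7|X'|$ nodes and
$y+|X'|>9y/8$ edges, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Start from the rough assignment, with loads $d_v$. We change variables outside
the funnel so that $f_v=r-u_v-d_v$ becomes zero on $X$ and lies in $[0,b]$
elsewhere. Lemma \ref{funnel} then completes the solution.

By Lemma \ref{sparse}, at least half of the members of any subset of $X$ have
at most $16$ shared slots relative to that subset. Remove these members from
$X$ in successive rounds. Call \emph{private} the slots of a constraint that
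were not shared when it was removed. Now treat the constraints in the reverse
order of removal. At its turn, a constraint changes only variables that lie in
its private slots and outside the funnel.

A private variable of $v$ has its slots at distinct constraints and meets no
constraint treated earlier. Apart from $v$, it shares no constraint with
another variable of $v$ or of an earlier constraint. Therefore, outside its own
turn, the load of any constraint changes at most once, by one unit, and never
after its turn. There are three cases.

If $b<r$, a constraint $v\in X$ has load at most $16\le r-u_v$ from slots that
are not private. It controls at least $K-16-\Lambda^{10}\ge r$ slots, so it can
make its load exactly $r-u_v$. Outside $X$ we end with
$r-d_v\in[b/3-1,5b/6+1]$, so $f_v\in[0,b]$.

If $2\le r=b$, all variables start off. At its turn $v$ has load at most
$1\le r-u_v$, and it switches on the missing number of private variables.
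Outside $X$ the final load is at most $1$, so again $f_v\in[0,b]$.

If $r=1$, we must never touch $U=\{v:u_v=1\}$. A constraint $v\in X$ acts only
if $v\notin U$ and its load is zero. At least four of its safe slots are
private. The white and grey ones among them lead to no protected component,
hence not to $U$. At most one red slot of $v$ leads to $U$: if the red
component of $v$ meets $U$, then it is a tree and meets $U$ in a subtree. So
$v$ can switch on a private variable outside the funnel that avoids $U$. In the
end $u_v+d_v\le1$ everywhere, with equality on $X$.

All steps take polynomial time. The constants were chosen in the order
$\delta_0,k,(C_1,\gamma_1,C_2),\gamma,\delta_1,K_0$. Only $\kappa'$, the chain
scale $t$ and $J$ were then chosen in terms of $K$ and $c$. Thus $K_0$ does not
depend on the distance to the threshold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
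Omit the colours $\sf P,\sf F_2,\sf F_3$ and the chains, which were the only
use of $c<c_*$. Stop the funnel at an arbitrary fixed level $J$, and declare
all its cells alive. Stop the removal of exceptional constraints after $R$
rounds. The constraints not yet removed do nothing and get $f_v=0$. Likewise
stop the choice of up links after $R$ rounds at each level. In a broom cell
left uncovered, switch on the perfect matching of its skeleton minus the root.

Every uncovered cell and every untreated constraint accounts for at most one
violation. There are at most $2bM$ cells. So whp the number of violated
constraints is at most $n_J+2^{-R}(2b+1)M$. This is below $\eps M/2$ for large
$J$ and $R$.

Make all arbitrary choices by slot numbers and random labels, and let a rule
with no admissible move do nothing. The algorithm now has finitely many steps.
In the limiting tree, the outcome of each step at a given place is almost
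surely determined by a finite neighbourhood. Indeed, red components are almost
surely finite, and constraints removed in the same round act independently.
The random greedy selections have conflict graphs of bounded degree, so each
decision depends on finitely many earlier ones \cite{NO}.

Finally, output the value of a variable if its neighbourhood of radius $R'$
determines it, and zero otherwise. This is a local algorithm. For large $R'$,
whp the truncation affects at most $\eps M/2$ constraints.
\end{proof}

\paragraph{Conclusions --}
For LOPs of large arity in the truncated Poisson ensemble, local and stable
algorithms stop exactly where the degree-two variables stop percolating. The
clustering threshold describes typical solutions and depends on the constraint.
The point $l_*$ does not, because an algorithm can choose an atypical solution
in which the critical components stay flexible at every scale.

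Several questions remain. Our constant $K_0$ is very large, and for small arity
we prove only the upper bound $l_*$. For 1-or-3-in-5 SAT this bound is $3.116$,
close to the limit of about $3.05$ observed for local search in \cite{ZM}.
Proposition \ref{exist} gives near-solutions in the hard phase, and we have not
proved that exact solutions exist there. Finally, part (c) cannot extend to all
polynomial-time algorithms for all words $A$, since parity checks are solved by
Gaussian elimination. Whether some unstable polynomial-time algorithm solves
$r$-in-$K$ SAT above $l_*$ is open.

\end{document}
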